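\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\full}{\mathsf{full}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\slack}{\mathsf{slack}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\cnt}{\mathsf{count}}

\title{Efficient Approximation Schemes for Matroid Parity\\ via Freezing and Batch Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

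\begin{document}
\maketitle

\begin{abstract}
In the matroid parity problem, the ground set of a matroid is divided into $n$ pairs, and one wants as many pairs as possible with an independent union. Let $r$ be the optimum. The problem contains matroid intersection, but it cannot be solved exactly with polynomially many oracle queries, and the fastest known $(1-\eps)$-approximation takes $n^{O(1/\eps)}$ time. We show that the exhaustive search behind this bound can be confined to small sets. For matroids given by an independence oracle, we obtain:
\begin{itemize}
\item A deterministic $(1-\eps)$-approximation in $(n/(\eps r))^{O(1/\eps)}\cdot n^{O(1)}$ time. It gives the first polynomial-time algorithm with sublinear additive error. The error is $O(n\log\log n/\log n)$, which is optimal up to the $\log\log n$ factor.
\item A reduction from $(1-\eps)$-approximation to finding solutions of size $O(1/\eps)$. It gives the first efficient polynomial-time approximation scheme for the matchoid problem.
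\item A randomized $\eps n$-additive approximation that computes only $O_\eps(1)$ maximum-weight bases, and so asks a linear number of queries. This extends the additive approximation of Blikstad and Tu (2025) from intersection to parity.
\end{itemize}
\end{abstract}

\section{Introduction}

\paragraph{Matroid Parity.}
Let $\M$ be a matroid whose ground set is partitioned into $n$ pairs. A \emph{matching} is a set of pairs whose union is independent. The \emph{matroid parity} problem asks for a largest matching, and we write $r$ for its size. It is the standard common generalization of matroid intersection and non-bipartite matching. A classical special case that still contains both is the \emph{matchoid} (or $2$-matchoid) problem. There, $\M$ is a direct sum, and the two elements of each pair lie in different summands.

\paragraph{Oracle Models.}
We access $\M$ through an independence oracle, and count a query as one time step. Lov\'asz~\cite{Lov80} solved matroid parity for matroids given by a matrix, but in the oracle model an exact solution needs exponentially many queries~\cite{Lov81,JK82}. Lee, Sviridenko and Vondr\'ak~\cite{LSV13} showed that local search is a polynomial-time approximation scheme. Hajiaghayi and Mittal~\cite{HM26} recently reduced the running time to $n^{O(1/\eps)}$, even with weights.

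As a function of $n$ and $\eps$ alone, this cannot be improved. In particular, there is no \emph{efficient} scheme (EPTAS), meaning one with running time $f(\eps)\cdot n^{O(1)}$. However, the instances showing this have optimum $O(1/\eps)$, and they are hard only to solve exactly. They do not say how close to a large optimum one can get in polynomial time. As noted in \cite{HM26}, the argument also does not apply to matchoids.

\paragraph{From Intersection to Parity.}
Our starting point is the batch-update auction of Blikstad and Tu~\cite{BT25}. It solves matroid intersection with additive error $\eps n$ using $O(1/\eps^2)$ maximum-weight basis computations. For a multiplicative guarantee, it needs $O(n/(r\eps^2))$ of them. So the cost per element depends only on $\eps$ and the ratio $n/r$.

Their analysis uses Edmonds' min-max theorem, which has no counterpart for parity in general matroids. We show that the conclusion nevertheless extends to parity. Moreover, the ratio $n/r$, which \cite{BT25} remove by sparsification, is what governs the hardness of approximating parity.

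\paragraph{A New Augmentation Algorithm.}
We search breadth-first for a shortest augmentation. The sets of pairs that can be reached \emph{simultaneously} along shortest routes form a matroid, and its parallel classes play the role of blossoms. An oracle matroid can hide an arbitrary puzzle in such a class. Our main structural lemma says that it can hide one nowhere else: a shortest route can always be obtained from \emph{any} shortest route to a suitable predecessor, by exhaustive search in that route and one class.

It remains to keep the classes small. A large class sits behind a bottleneck of capacity one. We \emph{freeze} a route through the bottleneck. This costs little in the optimum and pushes the whole class further away, so it cannot happen often.

\paragraph{Our Results.}
Throughout, $0<\eps\le 1/2$ and $r\geq 1$. Our first result replaces the base $n$ in the bound $n^{O(1/\eps)}$ by $n/(\eps r)$.

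\begin{theorem}\label{thm:main}
There is a deterministic algorithm that computes a matching of size at least $(1-\eps)r$ in $(n/(\eps r))^{O(1/\eps)}\cdot n^{O(1)}$ time.
\end{theorem}

\begin{corollary}\label{cor:poly}
In deterministic polynomial time, one can compute a matching of size at least
\[
\Big(1-O\Big(\frac{\log(n/r)+\log\log n}{\log n}\Big)\Big)\,r\ \ge\ r-O\Big(\frac{n\log\log n}{\log n}\Big).
\]
\end{corollary}

To our knowledge, no polynomial-time algorithm with additive error $o(n)$ was known. A direct sum of the classical hard instances shows that both bounds are close to optimal.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $h>s\ge 1$ be integers, and put $n=mh$, $r=ms$ and $\eps=1/(2s)$. A randomized algorithm that finds a $(1-\eps)$-approximation with probability $2/3$ on all instances with these $n$ and $r$ needs at least $\frac13(n/r)^{1/(2\eps)}-1$ independence or rank queries.
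\end{theorem}

Taking $h=2s$, we see that polynomially many queries cannot guarantee additive error $o(n/\log n)$. We also get a threshold. A $(1-o(1))$-approximation is possible in polynomial time when $r=n^{1-o(1)}$, and is impossible when $r=\Theta(n^{1-\delta})$ for a constant $\delta>0$.

The same algorithm shows that small exact instances are the \emph{only} obstacle to an EPTAS. A \emph{minor} of an instance is obtained by discarding some pairs and contracting or deleting each of their elements.

\begin{theorem}\label{thm:reduction}
Suppose a subroutine, given a minor of the input and an integer $s\le\lceil 4/\eps\rceil$, finds a matching of size $s$ in it or reports that there is none. Then a matching of size at least $(1-\eps)r$ can be computed deterministically with $(1/\eps)^{O(1/\eps)}\cdot n^{O(1)}$ time and subroutine calls.
\end{theorem}

Conversely, an approximation scheme run with $\eps=1/(s+1)$ is such a subroutine. Hence a minor-closed class of instances has an EPTAS \emph{if and only if} finding a matching of size $s$ in it is fixed-parameter tractable in $s$. The latter holds for matchoids~\cite{HW23}.

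\begin{corollary}\label{cor:matchoid}
The matchoid problem has a deterministic $(1-\eps)$-approximation algorithm running in $2^{O(1/\eps^2)}\cdot n^{O(1)}$ time.
\end{corollary}

Matchoids have no fully polynomial scheme (see \cite{HM26}), so this settles which kind of scheme the unweighted problem admits. Finally, at the price of a worse dependence on $\eps$, a batch-update algorithm makes the number of queries linear.

\begin{theorem}\label{thm:batch}
There is a randomized algorithm that computes $2^{2^{O(1/\eps)}}$ maximum-weight bases of $\M$ and, with probability at least $2/3$, outputs a matching of size at least $r-\eps n$. It can be implemented with $O_\eps(n)$ independence queries, or with $O_\eps(1)$ rounds of $O(n)$ rank queries.
\end{theorem}

All our results are for the unweighted problem. We leave open the weighted case, the $\log\log n$ gap in Corollary~\ref{cor:poly}, and whether the bound in Theorem~\ref{thm:batch} can be made singly exponential.

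\paragraph{Related Work.}
For matroid intersection, near-linear approximation schemes are given in \cite{BT25}, using the sparsification of \cite{Qua24}, and in \cite{HK26}. For linear matroid parity, Hamada and Iwata~\cite{HI26} give a shortest augmenting path algorithm. Terao~\cite{Ter26} gives a fast approximation scheme for the graphic case. These two algorithms rely on a representation of the matroid.

The closest work is \cite{HM26}. It applies a theorem of Kobayashi, Murota and Tanaka~\cite{KMT07} to prove that short augmentations exist, and then finds them by enumeration. We rely on the same theory. Our contribution is to find augmentations without enumerating them. Describing blossoms through bottlenecks goes back to Micali and Vazirani~\cite{MV80}. Giving up on search structures that grow too large is reminiscent of the streaming algorithm of Fischer, Mitrovi\'c and Uitto~\cite{FMU22}. Random local moves were analyzed for graph matching by Sasaki and Hajek~\cite{SH88}.

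\section{Preliminaries}\label{sec:prelim}

Let $V$ be the ground set, whose elements we call \emph{points}, and let $E$ be the set of pairs. For $S\subseteq E$, its union is $V(S)$. We abbreviate $A\cup\{e\}$ and $A\setminus\{e\}$ by $A+e$ and $A-e$. Any maximal matching has size at least $r/2$.

\paragraph{Exchanges.}
For $I\subseteq V$, let $\full(I)$ be the number of pairs contained in $I$. Let $\br(I)$ be the set of \emph{broken} pairs, those with exactly one point in $I$. Thus $|I|=2\,\full(I)+|\br(I)|$. The \emph{signature} of $I$ is
\[
\sig(I)=(\mathbf 1_{\br(I)},|I|)\in\mathbb Z^E\times\mathbb Z .
\]
A \emph{step from $x$ toward $y$} is a signed unit vector $\sigma$ with $\|x+\sigma-y\|_1=\|x-y\|_1-1$. So a step either toggles one pair or changes the size by one. We derive the next lemma from \cite{KMT07} in Appendix~\ref{app:exchange}.

\begin{lemma}\label{lem:exchange}
Let $I,J$ be independent, let $w$ be an affine function of the indicator vector of a set of points, and let $\sigma$ be a step from $\sig(I)$ toward $\sig(J)$. There are a step $\tau$ from $\sig(I)+\sigma$ toward $\sig(J)$ and independent sets $I',J'$, both containing $I\cap J$ and contained in $I\cup J$, such that
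\[
\sig(I')=\sig(I)+\sigma+\tau,\quad \sig(J')=\sig(J)-\sigma-\tau,\quad w(I')+w(J')\le w(I)+w(J).
\]
\end{lemma}

\paragraph{Routes.}
Fix a matching $R$ and an integer $L\geq1$ such that
\begin{equation}
\text{every matching of size $|R|+1$ differs from $R$ in at least $L$ pairs.}\tag{$P_L$}
\end{equation}
An independent set $I$ \emph{flips} the points of $I\sd V(R)$, and its \emph{length} $\len(I)$ is their number. A pair is \emph{inner} if both its points are flipped. Let $\inn(I)$ be the set of inner pairs, let $\supp(I)=\inn(I)\cup\br(I)$, and let $\gain(I)=\full(I)-|R|$. We say that $I$ is \emph{inside} $G\subseteq E$ if $\inn(I)\subseteq G$.

The \emph{distance} $d(e)$ of a pair $e$ is the least length of an independent set with $\br(I)=\{e\}$ and gain $0$, or $\infty$ if there is none. The pair is \emph{near} if $d(e)\le L$. Put $\bar d(e)=\min\{d(e),L+\frac12\}$ and
\[
\slack(I)=\len(I)-2L\cdot\gain(I)-\sum_{e\in\br(I)}\bar d(e).
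\]
Both $\gain$ and $\slack-\len$ are affine in the signature. Call $I$ \emph{tight} if its slack is $0$. A \emph{route to $T\subseteq E$} is a tight set with gain $0$ and $\br(I)=T$. An \emph{augmentation} is a tight set with gain $1$ and no broken pair. The set $V(R)$ is the only route to $\emptyset$, and every near pair has a route. If there is no augmentation, then $(P_{L+1})$ holds.

\begin{lemma}\label{lem:slack}
Every independent set $I$ has nonnegative slack. If $I$ is tight, then $\gain(I)\ge0$ and its broken pairs are near. If moreover $\gain(I)\geq1$, then some augmentation flips only points flipped by $I$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:exchange} to $V(R)$ and $I$ with $w=\len$. Keep the first output and repeat with the second, until its signature is $\sig(V(R))$. The kept \emph{pieces} flip only points flipped by $I$, and their total length is at most $\len(I)$. Each has a signature two steps from $\sig(V(R))$, and these differences add up to that of $I$. So their slacks sum to at most $\slack(I)$.

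There are three kinds of pieces. A piece with gain $1$ has no broken pair, and has nonnegative slack by $(P_L)$. A piece with gain $0$ has one broken pair $e$. Its slack is at least $d(e)-\bar d(e)\geq 0$, and is positive unless $e$ is near. A piece with gain $-1$ has $j\le2$ broken pairs and slack at least $j+2L-j(L+\frac12)>0$. All the claims follow.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $I,J$ be tight and let $b$ be a pair. For every first step $\sigma$, the sets $I',J'$ of Lemma~\ref{lem:exchange} can be chosen tight, inside $\inn(I)\cup\inn(J)$, and flipping in total at least as many points of $b$ as $I$ and $J$ do.
\end{lemma}
\begin{proof}
Let $w$ be the length minus $1/10$ times the number of flipped points of $b$. The sum of the signatures is preserved, so $\slack(I')+\slack(J')\le 4/10$. Slacks are nonnegative multiples of $1/2$, so both are $0$. Thus the total length is preserved, and the inequality for $w$ gives the claim about $b$.

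Every point flipped by $I'$ or $J'$ is flipped by $I$ or $J$. So a new inner pair would have to be broken in both $I$ and $J$. No step toggles such a pair, and it stays broken.
\end{proof}

We call this an exchange \emph{favoring} $b$. Suppose that $I$ and $J$ are routes to $T$ and $U$. The outputs have nonnegative gains that sum to $0$, so they are routes too. If the first step toggles $e\in U\setminus T$, we speak of an exchange \emph{at $e$}. Its outputs are routes to
\begin{equation}\label{eq:routes}
T+e\ \text{ and }\ U-e,\qquad\text{or to}\qquad T-f+e\ \text{ and }\ U+f-e\ \text{ for some } f\in T\setminus U .
\end{equation}
With $I=V(R)$, this \emph{splits} a route to $U$ into routes to $e$ and to $U-e$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For $G\subseteq E$, the sets that have a route inside $G$ are the independent sets of a matroid $\N_G$ on $E$.
\item[(b)] If $e$ is an inner pair of a route to $T$, then $d(e)<d(t)$ for some $t\in T$.
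\item[(c)] Every inner pair of an augmentation is near.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Splitting gives closure under subsets. Given routes to $T$ and $U$ with $|T|<|U|$, exchange them with a first step that raises the size. The gain stays $0$, so the second step adds a pair of $U\setminus T$ to $T$.

(b), (c) Splitting a route while favoring $e$ keeps $e$ inner in one of the outputs. So we may assume that $e=\{a,a'\}$ is inner in a set $I$ that is either a route to a single pair $t$ or an augmentation. Add two loops to the matroid, and replace $e$ by two pairs, each consisting of a point of $e$ and a loop. For this pairing, the signatures of $V(R)$ and $I$ are four steps apart, and two of the steps toggle the new pairs. Apply Lemma~\ref{lem:exchange} with $w=\len$ and a first step that raises the size. We get $\len(I')+\len(J')\le\len(I)$. Now read the outputs in the original pairing.

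If the second step does not toggle a new pair, then $I'$ has the signature of $I$, while $J'$ flips both $a$ and $a'$. So $I'$ has negative slack, which is impossible. Hence $I'$ has gain $0$ and $\br(I')=\{e\}$, and $J'$ flips the other point of $e$. For a route, this gives $d(e)\le \len(I')<\len(I)=d(t)$. For an augmentation, $J'$ also has gain $0$ and $\br(J')=\{e\}$, so $2d(e)\le\len(I)=2L$.
\end{proof}

Let $\rank_G$ be the rank function of $\N_G$, and let $\N=\N_E$. The next lemma says that routes into a set can be stopped where they first meet it.

\begin{lemma}\label{lem:cut}
Let $G\subseteq A\subseteq E$. Suppose that each $e\in A\setminus G$ is near and that $A$ contains all pairs of distance less than $d(e)$. Then $\rank_G(X)=\rank_A(X)$ for every $X\supseteq A\setminus G$.
\end{lemma}
\begin{proof}
Add the pairs of $A\setminus G$ to $G$ in order of distance. Suppose that $e$ is being added to the current set $H$, and that $T\subseteq X$ has a route $I$ inside $H+e$ with $e$ inner. By Lemma~\ref{lem:basic}(b), a route $J$ to $e$ is inside $H$. Exchange $I$ and $J$ at $e$. By \eqref{eq:routes}, the first output is a route to a subset of $X$ of size at least $|T|$. It breaks $e$, so it is inside $H$. Thus the rank of $X$ never grows.
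\end{proof}

\paragraph{Freezing.}
To \emph{freeze} a route $Y$, we discard the pairs of $\supp(Y)$, contracting their points in $Y$ and deleting their other points. Then $R\setminus\supp(Y)$ is a matching of the resulting minor. We mark the distances and matroids of the minor with a prime. An independent set $I$ of the minor lifts to the independent set $Y\oplus I=I\cup(Y\cap V(\supp(Y)))$. Lengths, gains, broken pairs and inner pairs add up under $\oplus$.

\begin{lemma}\label{lem:freeze}
After freezing a route $Y$:
\begin{enumerate}
\item[(a)] $(P_L)$ still holds, and $d'(e)\geq\bar d(e)$ for every remaining pair $e$;
\item[(b)] if $I$ is a route to $T$ in the minor and $d'=d$ on $T$, then $Y\oplus I$ is a route to $\br(Y)\cup T$;
\item[(c)] the gap between the optimum and the size of the current matching drops by at most $3|\supp(Y)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from
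$0\le\slack(Y\oplus I)=\len(I)-2L\cdot\gain(I)-\sum_{e\in\br(I)}\bar d(e)$.
For (c), remove $\supp(Y)$ from an optimal matching. Each of the at most $2|\supp(Y)|$ contracted points then costs at most one more pair. The current matching does not grow.
\end{proof}

\section{The Freezing Algorithm}\label{sec:freezing}

Theorems~\ref{thm:main} and~\ref{thm:reduction} come from one algorithm. It \emph{tracks} a set $Q$ of pairs, which will be $E$ for the first theorem and $R$ for the second. Untracked pairs may always be used, so for $X\subseteq E$ we write $X^+=X\cup(E\setminus Q)$. The \emph{class} $[b]$ of a near pair $b\in Q$ is its parallel class in the restriction of $\N$ to the near pairs of $Q$.

The matroid is accessed only through \emph{probes}. Probing $X$ for $(t,i)$ returns an independent set inside $X^+$ with length $i$, gain $0$ and $t$ as its only broken pair, if one exists. Probing $X$ for an augmentation returns an augmentation inside $X^+$, if one exists. We will only probe small sets.

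The algorithm computes a route $W(t)$ to every near pair $t\in Q$, in order of distance. To continue from a pair $b$, it needs a small set $X(b)$ containing the members of $[b]$ reached so far. It finds one by a \emph{test}. It tentatively freezes $W(b)$, repeats the search, and lets $X(b)$ be the set of pairs that are lost. The repeated search reuses the old sets $X(\cdot)$, since computing new ones recursively would take $n^{\Omega(L)}$ time.

If too many pairs are lost, the test \emph{fails} and the freeze becomes permanent. The old sets may be out of date, so a lost pair need not really have moved further away. We therefore count how often each pair is lost, and freeze a route to it when the count reaches a threshold $\rho$. Algorithm~\ref{alg:phase} gives one \emph{phase}, for a fixed $L$. To \emph{restart} means to return to Line~\ref{line:start} in the new minor, keeping the counters and forgetting all routes and sets.

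\begin{algorithm}[!ht]
\caption{One phase of the freezing algorithm}\label{alg:phase}
\DontPrintSemicolon
\SetKwProg{Fn}{function}{}{}
\KwIn{A matching $R$ satisfying $(P_L)$, a set $Q\subseteq E$, and an integer $\rho\ge1$.}
\KwOut{A minor obtained by freezing, and an augmentation in it if one exists.}
$\cnt(e,i)\gets0$ for all $e\in Q$ and $1\le i\le L$.\;
\For{$i=1,\dots,L$\label{line:start}}{
 \For{$t\in Q$ that has no route yet}{
  Probe $\emptyset$ and each $X(b)$ with $d(b)<i$ for $(t,i)$. Let $W(t)$ be any set found.\label{line:search}\;
 }
 \lIf{some $t$ just reached has $\cnt(t,i)=\rho$}{freeze $W(t)$ and restart.\label{line:counter}}
 \lFor{each $t$ just reached}{$X(t)\gets\textsc{Test}(W(t),i)$.}
}
\For{near $b\in Q$ and $c\in Q\setminus X(b)$ with $d(c)\le d(b)$}{
 $X(b,c)\gets\textsc{Test}(W(b)\oplus W_{W(b)}(c),\,L)$.\label{line:two}\;
}
Probe $\emptyset$, each $X(b)$, and each $X(b)\cup X(b,c)$ for an augmentation, and \textbf{return}.\label{line:final}\;
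\BlankLine
\Fn{$\textsc{Test}(Y,j)$}{
 \For{$t\in Q\setminus\supp(Y)$ with $d(t)\le j$, in order of distance}{
  With $Y$ tentatively frozen, probe for $(t,d(t))$ the set $\emptyset$ and each $X(b)\cup\inn(W_Y(b))$ such that $d(b)<d(t)$ and $W_Y(b)$ was found. Let $W_Y(t)$ be any set found.\;
 }
 $X\gets\{t\in Q: d(t)\le j\text{ and no $W_Y(t)$ was found}\}$.\;
 \lIf{$|X|\le\rho^2$}{\textbf{return} $X$.}
 Add $1$ to $\cnt(e,d(e))$ for each $e\in X$, freeze $Y$, and restart.\;
}
\end{algorithm}

Correctness rests on the following locality lemma.

\begin{lemma}\label{lem:local}
Suppose a route to $t$ has a tracked inner pair, and let $b$ be one of largest distance. Then for every route $W$ to $b$, there is a route to $t$ inside
\[
G_0=\big(\inn(W)\cup\{e\in[b]:d(e)\le d(b)\}\big)^+ .
\]
\end{lemma}
\begin{proof}
Let $A=\{e\in Q:d(e)\le d(b)\}^+$. By Lemma~\ref{lem:basic}(b), we have $d(b)<d(t)$ and $G_0\subseteq A$. Call a set \emph{good} if some route to $t$ inside it has $b$ as an inner pair. Then $A$ is good. Suppose that $G_0$ is not, and take a maximal set $G$ with $G_0\subseteq G\subseteq A$ that is not good.

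Let $e\in A\setminus G$. Then $e\ne b$ and $d(e)\le d(b)$, so by Lemma~\ref{lem:basic}(b) no route to $e$ flips a point of $b$. We claim that $\{b,e\}$ has no route inside $G$. Suppose that $J$ is one, and let $I$ witness that $G+e$ is good. Exchange $I$ and $J$ at $e$, favoring $b$. The outputs flip at least three points of $b$ in total. Routes to $e$ and to $\{b,t\}$ would flip only one. So by \eqref{eq:routes}, the outputs are routes to $\{t,e\}$ and to $b$, and $b$ is inner in the first. That route is inside $G$, because it breaks $e$. Split it into routes to $e$ and to $t$, again favoring $b$. Then $b$ is inner in the route to $t$, so $G$ is good. This contradiction proves the claim.

The route $W$ is inside $G$, so the claim gives $\rank_G((A\setminus G)+b)=1$. By Lemma~\ref{lem:cut}, the same holds for $\rank_A$. Take any $e\in A\setminus G$. Every route to $\{b,e\}$ would be inside $A$ by Lemma~\ref{lem:basic}(b), so there is none. Hence $e\in[b]$ and $e\in G_0$, a contradiction.
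\end{proof}

Next we record what a test guarantees. Let $X$ be the set computed by $\textsc{Test}(Y,j)$. By Lemma~\ref{lem:freeze}(a), any set $W_Y(e)$ that is found is a route in the minor, and $d'(e)=d(e)$. So Lemmas~\ref{lem:freeze} and~\ref{lem:basic}(b) give the following.
\begin{equation}\label{eq:test}
\begin{minipage}{0.85\textwidth}
If $e\in Q\setminus X$ and $d(e)\le j$, then $Y\oplus W_Y(e)$ is a route to $\br(Y)+e$. Each of its inner pairs lies in $\inn(Y)$ or has distance less than $d(e)$.
\end{minipage}
\end{equation}
In all our calls the pairs of $\supp(Y)$ have distance at most $j$, so $X\supseteq Q\cap\supp(Y)$. In particular,
\begin{equation}\label{eq:X}
X(b)\supseteq\big(Q\cap\supp(W(b))\big)\cup\{e\in[b]:d(e)\le d(b)\}.
\end{equation}
By induction on $i$, Lemma~\ref{lem:local} and \eqref{eq:X} show that Line~\ref{line:search} finds routes to exactly the tracked pairs of distance $i$. The probe of $\emptyset$ handles routes with no tracked inner pair. Thus the algorithm knows every distance that it refers to.

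\begin{lemma}\label{lem:aug}
If the current minor has an augmentation when Line~\ref{line:final} is reached, then that line finds one.
\end{lemma}
\begin{proof}
Suppose that it finds none. Order the near tracked pairs by distance, breaking ties arbitrarily, and let $Q_{\preceq b}$ be the prefix ending at $b$. By Lemma~\ref{lem:basic}(c), there is a first $b$ such that some augmentation is inside $Q_{\preceq b}^+$. Let $X=X(b)\cap Q_{\preceq b}$. Let $c$ be first such that some augmentation is inside $A=(X\cup Q_{\preceq c})^+$.

No augmentation is inside $\emptyset^+$ or $X^+$. Hence $c\prec b$ and $c\notin X(b)$, and \emph{every augmentation inside $A$ has both $b$ and $c$ as inner pairs}.

Let $Y$ be the route to $\{b,c\}$ tested on Line~\ref{line:two}. By \eqref{eq:test} and \eqref{eq:X}, it is inside $A$. It is therefore inside $G_0=A\cap(X(b)\cup X(b,c))^+$. Take a maximal $G$ with $G_0\subseteq G\subseteq A$ that has no augmentation inside it. The set $C=A\setminus G$ is nonempty. It consists of tracked pairs that precede $c$ and are not in $X(b,c)$.

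Let $e\in C$, and suppose that $\{b,c,e\}$ has a route $J$ inside $G$. Let $I$ be an augmentation inside $G+e$. Apply Lemma~\ref{lem:tight} to $I$ and $J$, with a first step that toggles $e$. There are two possibilities for the second step.
\begin{itemize}
\item It raises the size. Then $I'$ has gain $1$ and breaks $e$. Lemma~\ref{lem:slack} gives an augmentation inside $G$.
\item It toggles one of $b$ and $c$. Then $J'$ has gain $1$ and breaks the other. Lemma~\ref{lem:slack} gives an augmentation inside $A$ in which that other pair is not inner.
\end{itemize}
Both are impossible. So $\rank_G(C\cup\{b,c\})=2$, and Lemma~\ref{lem:cut} gives $\rank_A(C\cup\{b,c\})=2$. But for $e\in C$, property \eqref{eq:test} gives a route to $\{b,c,e\}$ inside $A$, a contradiction.
\end{proof}

\paragraph{Running Time.}
We now bound the number of freezes in a phase. Let $q$ be the initial size of $Q$, and consider the potential
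\[
\Pi=(\text{number of classes})+2\sum_{e\in Q\text{ near}}(L+1-d(e)),\qquad 0\le \Pi\le 3Lq .
\]
A near tracked pair \emph{survives} a freeze if it remains in the instance with the same distance. A class of the new minor is \emph{clean} if it consists of survivors from a single old class, and is \emph{dirty} otherwise. The next lemma shows that the mistakes of a test have small rank unless the potential drops a lot.

\begin{lemma}\label{lem:progress}
Suppose that freezing $Y$ leaves $p$ dirty classes. Then $\Pi$ drops by at least $p$. If the freeze comes from a failed call $\textsc{Test}(Y,j)$, then the survivors in its set $X$ have rank at most $p$ in $\N'$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:freeze}(a), no new pair becomes near and no near pair gets closer. By Lemma~\ref{lem:freeze}(b), the survivors of an old class stay in one class. Let $p_1$ dirty classes contain a non-survivor. Each of the other $p_2=p-p_1$ merges at least two old classes. So the number of classes grows by at most $p_1-p_2$, while the second term of $\Pi$ drops by at least $2p_1$. This proves the first claim.

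For the second, let $\Phi$ be the set of near tracked pairs of the minor that are spanned in $\N'$ by the dirty classes. Its rank is at most $p$. We show by induction on distance that the test finds $W_Y(t)$ for every survivor $t\notin\Phi$ with $d(t)\le j$.

Apply Lemma~\ref{lem:cut} in the minor, with $A$ the set of all pairs and $G=A\setminus\Phi$. It gives
\[
\rank'_G(\Phi+t)=\rank'_A(\Phi+t)>\rank'_A(\Phi)=\rank'_G(\Phi).
\]
So $t$ has a route with no inner pair in $\Phi$. If this route has no tracked inner pair, the probe of $\emptyset$ succeeds. Otherwise, let $b$ be a tracked inner pair of largest distance $d'$. Since $b\notin\Phi$, its new class is clean. Hence $d(b)=d'(b)<d(t)$, and $W_Y(b)$ was found by induction. By cleanness and \eqref{eq:X}, every member $e$ of the new class with $d'(e)\le d'(b)$ lies in $X(b)$. Now Lemma~\ref{lem:local}, applied in the minor, shows that the probe of $X(b)\cup\inn(W_Y(b))$ succeeds.
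\end{proof}

\begin{lemma}\label{lem:count}
A phase freezes at most $4Lq/\rho$ routes.
\end{lemma}
\begin{proof}
Line~\ref{line:counter} ensures that no counter exceeds $\rho$. A failed test raises more than $\rho^2$ of the $Lq$ counters, so at most $Lq/\rho$ tests fail.

Consider the set $X$ of a failed test. At any later time, call a member \emph{live} if it is still present and has the distance it had during the test. By Lemma~\ref{lem:freeze}(a), a member that stops being live never becomes live again. Give the test a \emph{credit} equal to the rank of its live members in the current $\N$. By Lemma~\ref{lem:progress}, the initial credits, each measured just after the freeze of its test, sum to at most $3Lq$.

By Lemma~\ref{lem:freeze}(b), no freeze raises a credit, and freezing a route to a live member lowers it by at least one. The pair $t$ on Line~\ref{line:counter} is live for $\rho$ failed tests. So that line freezes at most $3Lq/\rho$ routes.
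\end{proof}

\begin{lemma}\label{lem:meta}
Let $R$ be a nonempty matching and let $Q\subseteq E$ have size $q\geq 1$. Put $k=\lceil4/\eps\rceil$ and $\rho=\lceil48k^3q/(\eps|R|)\rceil$. With $(nk)^{O(1)}$ time and probes, we can find a larger matching or conclude that $|R|\geq(1-\eps)r$. Every probe is made in a minor, on a set of at most $2\rho^2+k$ pairs, for a length of at most $2k$.
\end{lemma}
\begin{proof}
Property $(P_1)$ always holds. Run phases $L=1,\dots,k$, each in the minor left by the previous one. If a phase finds an augmentation, lift it through all the frozen routes. The result is independent and has gain $1$, so its full pairs form a matching of size $|R|+1$. If phase $L$ finds none, then $(P_{L+1})$ holds by Lemma~\ref{lem:aug}.

Suppose that no phase succeeds. In the last minor, an optimal matching has length at most $4r$. By Lemma~\ref{lem:slack} with $L=k+1$, its gain is at most $4r/(2k+2)\le\eps r/2$. Every frozen route has length at most $2k$. By Lemmas~\ref{lem:freeze}(c) and~\ref{lem:count}, freezing reduced the gap by at most $k\cdot(4kq/\rho)\cdot6k\le\eps r/2$ in total. Thus $r-|R|\le\eps r$.

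Each freeze discards a pair, so there are at most $n$ restarts. Between restarts, a phase makes $O(n^4+kn^2)$ probes, and these have the stated sizes.
\end{proof}

\subsection{An Approximation Scheme for All Matroids}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from a maximal matching and apply Lemma~\ref{lem:meta} with $Q=E$ until it finds no larger matching. Since $|R|\geq r/2$, we have $\rho=O(n/(\eps^4r))$. As $X^+=X$, we can answer a probe by trying all ways to flip at most $2k$ points of $X$ and of the target pair. This takes $(\rho+k)^{O(k)}=(n/(\eps r))^{O(1/\eps)}$ independence queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $r_0$ be the size of a maximal matching, and put $\eps=(\log(n/r_0)+\log\log n)/\log n$. If $\eps>1/2$, the maximal matching suffices. Otherwise apply Theorem~\ref{thm:main}. We have $1/\eps\le\log n$, so $\log(n/(\eps r))\le\eps\log n$, and the running time is polynomial. The additive bound follows from $r\log(n/r)=O(n)$.
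\end{proof}

\subsection{A Reduction to Small Matchings}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Proceed as before, but take $Q=R$ in each application of Lemma~\ref{lem:meta}. Now $\rho=O(\eps^{-4})$, independently of $n$. To answer a probe, try all $(1/\eps)^{O(1/\eps)}$ choices for the flipped points of $V(R)$. The remaining flips must add some number $s\le k$ of whole pairs outside $R$. The prescribed length determines $s$, and we skip the choice if the gain or the broken pairs would be wrong. Otherwise, contract the unflipped points of $V(R)$, delete the flipped ones, and ask the subroutine for a matching of size $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matchoid}]
Minors of matchoid instances are matchoid instances. So it suffices to find a matching of size $s$ in $2^{O(s^2)}n^{O(1)}$ time. For completeness, we include the branching argument of Huang and Ward~\cite{HW23}.

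Grow a binary tree of independent sets with root $\emptyset$. At a node $J$ with $|J|\le2s-2$, pick a pair $\{a,a'\}$ with neither point spanned by $J$, if there is one. Put it in a set $U$, and create the children $J+a$ and $J+a'$. Then $|U|\le4^s$.

Let $S$ be a matching of size $s$, let $e\in S\setminus U$, and put $B=V(S-e)$. Walk down from the root through nodes spanned by $B$. Such a node has size at most $2s-2$, and $e$ was a candidate there, so some pair $f$ was picked. If $B$ spans a point of $f$, move to the corresponding child. Eventually $B$ spans neither point. The two points lie in different summands, so $S-e+f$ is a matching of size $s$. Repeating this gives such a matching within $U$, where exhaustive search finds it.
\end{proof}

\section{The Batch-Update Algorithm}\label{sec:batch}

We now prove Theorem~\ref{thm:batch}. The algorithm keeps a set $S\subseteq E$, which need not be a matching. Its \emph{value} is
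\[
F(S)=\rank(V(S))-|S|,
\]
where $\rank$ is the rank function of $\M$. A basis of $V(S)$ contains at least $F(S)$ full pairs, so the maximum of $F$ is $r$. Adding or removing one pair changes $F$ by at most one.

As in \cite{BT25}, each round computes one basis and then updates a whole batch of pairs. Our batches are random, and they never lower $F$. We measure progress by
\[
\Psi_\lambda(S)=\max_{S'\subseteq E}\big(\lambda F(S')-|S\sd S'|\big).
\]
If $\Psi_\lambda(S)$ is much larger than $\lambda F(S)$, then many improvements are available at fewer than $\lambda$ changes each. Note that $\Psi_1=F$, and that changing one pair of $S$ changes $\Psi_\lambda(S)$ by at most one. We show that a round has a constant chance of turning an advantage at $\lambda=\ell+1$ into an advantage at $\lambda=\ell$.

In this section let $k=\lceil2/\eps\rceil$ and $\gamma_k=1$. For $\ell=k-1,\dots,1$, put
\[
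m_\ell=\lceil96\ell/\gamma_{\ell+1}\rceil,\qquad\gamma_\ell=\gamma_{\ell+1}/(16m_\ell^2).
\]
Finally, let $\pi=\prod_{\ell<k}(\gamma_\ell/6)$. Both $1/\gamma_1$ and $1/\pi$ are $2^{2^{O(k)}}$.

\begin{algorithm}[!ht]
\caption{Batch updates for matroid parity}\label{alg:batch}
\DontPrintSemicolon
$S\gets\emptyset$.\;
\For{$\lceil3/(\gamma_1\pi)\rceil$ epochs}{
 \For{$\ell=k-1,\dots,1$}{
  Color the pairs independently and uniformly from $\{1,\dots,m_\ell^2\}$.\;
  Pick $i\in\{1,\dots,m_\ell\}$ and one of the following three moves, uniformly at random.\;
  \emph{Stay:} do nothing.\;
  \emph{Add:} build a basis greedily, scanning $S$ and then the other pairs by increasing color. Add to $S$ the pairs of $E\setminus S$ of color $i$ that meet the basis.\;
  \emph{Remove:} build a basis greedily, first scanning $S$ by decreasing color. Remove from $S$ its pairs of color $i$ that are not contained in the basis.\;
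 }
}
\textbf{return} the full pairs of a basis of $V(S)$.\;
\end{algorithm}

\begin{claim}\label{clm:integral}
Let $S,D\subseteq E$ and let $\ell\geq1$ be an integer. If $J$ maximizes $\lambda F(S\sd J)-|J|$ over $J\subseteq D$ for $\lambda=\ell+\frac12$, then it also does so for $\lambda=\ell$ and for $\lambda=\ell+1$.
\end{claim}
\begin{proof}
Contracting $V(S\setminus D)$ and deleting the other pairs outside $D$ shifts $F$ by a constant, so assume $D=E$. For an independent set $I$, let $S_I$ be the set of pairs that meet it. Call $|S\sd S_I|$ the cost of $I$, and let $c(t)$ be the least cost subject to $\full(I)=t$.

We have $F(S_I)\geq\full(I)$. Conversely, if a basis $I$ of $V(S')$ misses $z$ pairs of $S'$, then $\full(I)=F(S')+z$ and its cost is at most $|S\sd S'|+z$. Hence $\Psi_\lambda(S)=\max_t(\lambda t-c(t))$ for $\lambda\geq1$.

Next we show that $c$ is convex. A pair $e$ meets $I$ exactly when $\frac12(|I\cap e|+\mathbf 1_{\br(I)}(e))$ is $1$, and this quantity is $0$ otherwise. So the cost is affine in the indicator vector and the signature, and Lemma~\ref{lem:exchange} applies to it. Take cheapest sets $I_1,I_2$ with $t-1$ and $t+1$ full pairs, with signatures as close as possible. Every step changes $\full$ by $\pm\frac12$. Exchange the two sets with a first step that raises it. If the first output has $t-1$ full pairs, then it is also cheapest and its signature is closer to $\sig(I_2)$, which is impossible. So both outputs have $t$ full pairs, and $2c(t)\le c(t-1)+c(t+1)$.

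Since $c$ is convex and integer-valued, $\Psi_\lambda(S)$ is affine in $\lambda$ on $[\ell,\ell+1]$. The line $\lambda F(S\sd J)-|J|$ lies below it and touches it at an interior point, so the two agree on this interval.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $F(S)\geq F_0$ and $\Psi_{\ell+1}(S)\geq(\ell+1)F_0+\gamma_{\ell+1}n$ before round $\ell$. The round does not lower $F$. With probability at least $\gamma_\ell/6$, it ends with $\Psi_\ell\geq\ell F_0+\gamma_\ell n$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_{\ell+1}$ and $m=m_\ell$, and let $B$ be the batch that is added or removed. An added pair contributes at least one point to the basis, and a removed pair at most one. So $F(S\sd B')\geq F(S)$ for every $B'\subseteq B$.

If $\Psi_\ell(S)\geq\ell F_0+\gamma n/4$, the move \emph{Stay} suffices. Assume otherwise, and let $D\subseteq E$ maximize $(\ell+\frac12)F(S\sd D)-|D|$. By Claim~\ref{clm:integral},
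\[
F(S\sd D)=\Psi_{\ell+1}(S)-\Psi_\ell(S)\geq F_0+3\gamma n/4 .
\]
Also $F(S)\le\Psi_\ell(S)/\ell\le F_0+\gamma n/4$. So changing $D$ gains at least $\gamma n/2$. Now $2F(S)$ is the rank of $V(S)$ minus its nullity. Hence either adding $D\setminus S$ raises the rank by at least $\gamma n/2$, or removing $D\cap S$ lowers the nullity by at least $\gamma n/2$. We condition on the move \emph{Add} in the first case, and on \emph{Remove} in the second.

\emph{Eligible pairs.} For \emph{Add}, let $E_i$ consist of the pairs not spanned by $S$ together with the pairs of color below $i$. For \emph{Remove}, delete from $S$ the pairs of color below $i$, and let $E_i$ consist of the pairs that meet a circuit in the union of the remaining ones. In both cases $E_1\supseteq E_2\supseteq\cdots$, and $E_i$ depends only on which pairs have color below $i$. Once those pairs are added or removed, the pairs outside $E_i$ have no effect on the rank or the nullity, respectively. One pair changes either quantity by at most two. Therefore $|E_i\cap D|$ is at least $\gamma n/4$ minus the number of pairs of color below $i$.

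Let $\tilde B\supseteq B$ be the set of pairs of color $i$ in $E_i$. Given which pairs have color below $i$, each other pair gets color $i$ independently, with a probability between $1/m^2$ and $2/m^2$. If $e\in\tilde B\setminus B$, then the other pairs of color $i$ already exclude $e$ from $E_{i+1}$, whatever its own color is. As $i$ is uniform, $\mathbb E|E_i\setminus E_{i+1}|\le n/m$. Together, these facts give
\begin{equation}\label{eq:exp}
\mathbb E|\tilde B\cap D|\geq\frac n{m^2}\Big(\frac\gamma4-\frac1m\Big),\qquad \mathbb E|\tilde B\setminus B|\le\frac{2n}{m^3}.
\end{equation}

\emph{Changes outside $D$.} Let $S_1=S\sd(\tilde B\setminus D)$ and $s=|\tilde B\setminus D|$. Choose, by a fixed rule, a set $J\subseteq D$ that maximizes $(\ell+\frac12)F(S_1\sd J)-|J|$. We show that $J$ is most of $D$. Put $x=F(S\sd D)-F(S_1\sd J)$. Comparing $J$ with $D$ at $S_1$ gives $|D\setminus J|\geq(\ell+\frac12)(x-s)$. Comparing them at $S$, where $D$ is optimal for $\lambda=\ell$, gives $|D\setminus J|\le\ell(x+s)$. So $x\le(4\ell+1)s$ and $|D\setminus J|\le6\ell^2s$.

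The set $J$ is determined before we reveal which pairs of $D$ have color $i$, and $\mathbb E s\le n/m^2$. Hence
\begin{equation}\label{eq:bad}
\mathbb E|\tilde B\cap(D\setminus J)|\le12\ell^2n/m^4 .
\end{equation}

\emph{Changes inside $D$.} By Claim~\ref{clm:integral}, $J$ is also optimal for $\lambda=\ell$. Comparing it with $\emptyset$ gives
\[
\ell F(S_1\sd J)-|J|\ \geq\ \ell F(S_1)\ \geq\ \ell F_0-\ell|\tilde B\setminus B| .
\]
The sets $S\sd\tilde B$ and $S_1\sd J$ differ in $|J|-|\tilde B\cap D|+2|\tilde B\cap(D\setminus J)|$ pairs. Therefore
\[
\Psi_\ell(S\sd B)-\ell F_0\ \geq\ |\tilde B\cap D|-2|\tilde B\cap(D\setminus J)|-(\ell+1)|\tilde B\setminus B| .
\]
By \eqref{eq:exp} and \eqref{eq:bad}, the expectation of the left side is at least
\[
\frac n{m^2}\Big(\frac\gamma4-\frac1m-\frac{24\ell^2}{m^2}-\frac{2(\ell+1)}m\Big)\geq\frac{\gamma n}{8m^2}=2\gamma_\ell n .
\]
The left side never exceeds $\gamma n/4+n\le 2n$. So it is at least $\gamma_\ell n$ with probability at least $\gamma_\ell/2$. The required move is chosen with probability $1/3$.
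\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Suppose that an epoch starts with value $F_0<r-\eps n$. Then $\Psi_k(S)\geq kr-n\geq kF_0+n$. By Lemma~\ref{lem:round}, with probability at least $\pi$ the epoch ends with $F=\Psi_1\geq F_0+\gamma_1n$. This can happen at most $1/\gamma_1$ times, so the expected number of epochs that start below $r-\eps n$ is at most $1/(\gamma_1\pi)$. By Markov's inequality, the final value is at least $r-\eps n$ with probability at least $2/3$.

Each greedy scan is a maximum-weight basis computation. It takes $2n$ independence queries, or one round of rank queries on all prefixes of the scanning order.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

A function $f:\mathbb Z^N\to\mathbb R\cup\{\infty\}$ is \emph{jump M-convex} if the following holds. For all $x,y$ with finite values and every step $\sigma$ from $x$ toward $y$, there is a step $\tau$ from $x+\sigma$ toward $y$ with
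\[
f(x+\sigma+\tau)+f(y-\sigma-\tau)\le f(x)+f(y).
\]
This property is clearly preserved by direct sums, by fixing coordinates, and by negating a coordinate.

\begin{theorem}[{\cite[Theorem~12]{KMT07}}; see also \cite{Mur19}]\label{thm:kmt}
If $f_1$ and $f_2$ are jump M-convex with finite nonempty domains, then so is their convolution $x\mapsto\min\{f_1(x_1)+f_2(x_2):x_1+x_2=x\}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
We define two functions on $\mathbb Z^V\times\mathbb Z^E\times\mathbb Z$, with value $\infty$ wherever it is not specified.

Let $f_1(\mathbf 1_H,0,-|H|)=w(H)$ for independent $H$ with $I\cap J\subseteq H\subseteq I\cup J$. Its domain is the set of integer points of an integral base polyhedron. Such a set has the symmetric exchange property, and $w$ is affine, so $f_1$ is jump M-convex.

Let $f_2(-\mathbf 1_H,\mathbf 1_{\br(H)},0)=0$ for all $H\subseteq V$. This is a direct sum over the pairs. Each summand is the indicator of the four vectors $(0,0,0)$, $(-1,-1,0)$, $(-1,0,1)$ and $(0,-1,1)$. Any two of them are exactly two steps apart, so $f_2$ is jump M-convex.

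Take the convolution, fix its $V$-coordinates to zero, and negate its last coordinate. By Theorem~\ref{thm:kmt}, the result is jump M-convex. Its value at $z$ is the least $w(H)$ over independent sets $H$ with $I\cap J\subseteq H\subseteq I\cup J$ and $\sig(H)=z$. The defining inequality at $\sig(I)$ and $\sig(J)$ gives the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We take a direct sum of $m$ copies of the construction of \cite{Lov81,JK82}. Each block has $h$ pairs and a hidden set of $s$ pairs, chosen uniformly and independently. In a block, a set is independent if it has at most $2s$ points and is not the union of $s$ pairs other than the hidden set. Two excluded sets differ in at least four points, so this is a sparse paving matroid. The optimum is $ms$.

Fix the random bits of an algorithm that makes at most $N$ queries. Fix one block, and the hidden sets of all the other blocks. The answer to a rank query depends on the remaining hidden set only through whether the query meets the block in exactly its union. As long as this has not happened, the queries and the output are predetermined. So the output contains the hidden set with probability at most $(N+1)/\binom hs$.

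A matching has at most $s-1$ pairs in any block whose hidden set it does not contain. Thus a matching of size at least $(1-\eps)r=ms-m/2$ contains at least $m/2$ hidden sets. Taking expectations gives $m(N+1)/\binom hs\geq\frac23\cdot\frac m2$. Hence $N+1\geq\frac13\binom hs\geq\frac13(h/s)^s=\frac13(n/r)^{1/(2\eps)}$.
\end{proof}

\end{document}
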